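# How Gaussian Must the Disturbance Be? Sharp Limits of PAC-Bayesian Control Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Herceg (2026) certifies the quadratic cost of a learned controller with a PAC-Bayes bound governed by the Frobenius norm of the closed-loop covariance. The bound is proved for Gaussian disturbance trajectories. We ask for the smallest factor $\Gamma$ on its complexity term that keeps it valid, for all priors, sample sizes and confidence levels, under weaker assumptions. We take positive definite cost weights and, at first, zero-mean disturbances and linear responses.

If the $d$-dimensional trajectory has Gaussian moments up to order $k\ge4$, then $\Gamma^2$ is of order $1+d/h$, where $h=\log\binom{d/2+\lfloor k/4\rfloor}{\lfloor k/4\rfloor}$. Moreover, $\Gamma^2\sim d/(4h)$ when $k=o(d)$. A horizon-free factor thus needs a number of moments proportional to the horizon. The obstruction also appears at ordinary confidence. Fix $k$ and a stabilizable plant with nonzero input matrix. For a long horizon $T$ and at most $T$ samples, we construct a white disturbance and a discrete prior for which minimizing the certificate reports, with probability at least $0.99$, a cost lower than the optimal linear cost by a constant fraction.

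If the trajectory is instead log-concave, with arbitrary temporal dependence, then $\Gamma=2$ exactly. This follows from a determinant bound that we derive from Letwin's variance inequality. With nonzero means, no constant factor rescues the Gaussian offset term for log-concave laws, and we give a cubic replacement.

## 1 Introduction

A controller tuned on recorded disturbances should come with a guarantee for the disturbances it has not seen. For linear plants with quadratic cost, Herceg (2026) obtains such guarantees by combining PAC-Bayes theory with System Level Synthesis (SLS; Wang et al., 2019). The complexity term is scaled by the Frobenius norm of the closed-loop covariance. For a well-regulated loop under white noise this norm grows like $\sqrt T$, although the cost grows like $T$. The derivation uses the exact Laplace transform of a Gaussian quadratic form.

Disturbances are seldom exactly Gaussian, and linear-quadratic design uses only two of their moments. One may therefore hope that the certificate needs only a few more. We show that no fixed number of moments is enough, and we compute what each additional moment is worth. In contrast, log-concavity suffices at an exactly determined price. It covers, for example, the uniform law on any convex set of trajectories.

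**Related work.** Earlier PAC-Bayes control bounds treat bounded costs (Boroujeni et al., 2024) or norm-type costs (Herceg and Antunes, 2026). Under fourth-moment assumptions, quadratic losses have been controlled on the scale of the cost itself (Catoni, 2016; Oliveira, 2016). In our notation, the inequality of Maurer (2003) gives $\Gamma^2\le1+d/2$. Known limitations of information-theoretic bounds (Haghifam et al., 2023; Livni, 2023) concern their looseness, whereas we study when a given bound is valid.

Our lower bounds use classical quadrature. The closest use we know is in extremal problems for $k$-wise independent bits (Peled et al., 2011; Benjamini et al., 2012). The logarithmic gain in our upper bound resembles that of Kearns and Saul (1998) for Bernoulli variables.

For log-concave laws, Chen and Klartag (2026) proved the sharp thin-shell inequality, and Letwin (2026) proved it for all quadratic forms. Brazitikos and Milman (2026) pass from thin-shell estimates to lower deviations of isotropic vectors through Gaussian tilts. We share that idea, which has a precursor for linear tilts in Eldan and Klartag (2011). We add a matrix flow and a centering argument. To our knowledge, the resulting determinant bound, for arbitrary covariance and center, is new.

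**Contributions.** (i) We determine $\Gamma$ under $k$ Gaussian moments, up to universal constants for all $k\ge4$ and with its leading constant for $k=o(d)$. (ii) We show that, with a suitable discrete prior, certificate minimization fails at ordinary confidence on every stabilizable plant with $B\ne0$ and a long enough horizon. (iii) We prove that $\Gamma=2$ for centered log-concave laws. (iv) We show that the offset term does not extend to log-concave laws, and we repair it.

## 2 Quadratic SLS Losses and Valid Certificates

### 2.1 Closed-loop responses

Consider the system and cost
$$x_{t+1}=Ax_t+Bu_t+\bar w_t,\qquad \ell=\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T,$$
with $Q,R,P\succ0$. The disturbance trajectory is $w=(x_0,\bar w_0,\dots,\bar w_{T-1})\in\mathbb R^d$, where $d=(T+1)n_x$. It has law $\mathcal D$ and covariance $\Sigma_w$.

SLS indexes the causal affine responses by a vector $\alpha$ and gives $\ell(\alpha,w)=\|M(\alpha)w+m(\alpha)\|^2$. Each $M(\alpha)$ is injective, because the map from $w$ to the states is unit lower triangular. Except in Section 4.2, we assume $\mathbb Ew=0$ and $m(\alpha)=0$. Write
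$$\Sigma_y(\alpha)=M(\alpha)\Sigma_wM(\alpha)^\top,\qquad C(\alpha)=\|\Sigma_y(\alpha)\|_F^2 .$$

**Riccati coordinates.** Let $P_T=P$ and
$$H_t=R+B^\top P_{t+1}B,\quad K_t=H_t^{-1}B^\top P_{t+1}A,\quad P_t=Q+A^\top P_{t+1}A-K_t^\top H_tK_t .$$
Substituting $u_t=-K_tx_t+v_t$ and completing squares gives
$$\ell=x_0^\top P_0x_0+\sum_t\big[v_t^\top H_tv_t+2\bar w_t^\top P_{t+1}(Ax_t+Bu_t)+\bar w_t^\top P_{t+1}\bar w_t\big].$$
The weighted trajectory has the form $M_0w+Dv$, so
$$\ell=\|M_0w\|^2-2v^\top Fw+v^\top Hv,\qquad F=-D^\top M_0,\quad H=D^\top D. \tag{1}$$
Comparing the two expressions shows that $H=\operatorname{blkdiag}(H_t)$. It also shows that block row $t$ of $F$ involves only $\bar w_s$ with $s\ge t$, and that its $\bar w_t$ block is $-B^\top P_{t+1}$.

Linear responses correspond to linear rules in which $v_t$ depends on $x_0,\bar w_0,\dots,\bar w_{t-1}$. When $\Sigma_w=I$, the cross term in (1) has mean zero. The optimal linear cost is then $L^\star=\|M_0\|_F^2$.

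### 2.2 PAC-Bayes certificates

Let $L(\alpha)=\mathbb E\,\ell(\alpha,w)$, and let $\widehat L(\alpha)$ be the average over $n\ge2$ independent trajectories. For a data-independent prior $\pi$, a posterior $\rho$ and $\delta\in(0,1)$, put
$$\Lambda_\alpha(\lambda)=\log\mathbb E\,e^{\lambda(L(\alpha)-\ell(\alpha,w))},\qquad \varepsilon_\rho=\frac{\mathrm{KL}(\rho\|\pi)+\log(n/\delta)}{n-1}.$$

**Theorem 1** (Casado et al., 2024; Herceg, 2026, Theorem 2). *Suppose $\Lambda_\alpha(\lambda)\le\psi(\alpha,\lambda)$ for all $\alpha$ and $\lambda\ge0$, where $\psi(\alpha,\cdot)$ is nonnegative and convex, with zero value and derivative at $0$. With probability at least $1-\delta$, all $\rho\ll\pi$ satisfy*
$$\mathbb E_\rho L\le\mathbb E_\rho\widehat L+\inf_{\lambda>0}\frac{\varepsilon_\rho+\mathbb E_\rho\psi(\alpha,\lambda)}{\lambda}.$$

Call a coefficient $\phi(\alpha)\ge0$ *valid* for $\mathcal D$ if, for every $n$, $\delta$ and $\pi$, with probability at least $1-\delta$,
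$$\mathbb E_\rho L\le\mathbb E_\rho\widehat L+2\sqrt{\varepsilon_\rho\,\mathbb E_\rho\phi}\qquad\text{for all }\rho\ll\pi .$$
Corollary 6 of Herceg (2026) says that $C$ is valid for centered Gaussian laws. Fix the plant and horizon. For a class $\mathcal P$ of laws, let $\Gamma(\mathcal P)$ be the infimum of those $\gamma$ for which $\gamma^2C$ is valid throughout $\mathcal P$. The corresponding certificate is
$$\mathcal B_\gamma(\rho)=\mathbb E_\rho\widehat L+2\gamma\sqrt{\varepsilon_\rho\,\mathbb E_\rho C}.$$

The following converse is a standard consequence of Cramér's theorem, in the spirit of Hellström and Guedj (2024).

**Lemma 2** (Validity criterion). *A coefficient $\phi$ is valid for $\mathcal D$ if and only if $\Lambda_\alpha(\lambda)\le\lambda^2\phi(\alpha)$ for all $\alpha$ and $\lambda\ge0$.*

*Proof.* Sufficiency is Theorem 1. For necessity, let $\pi=\rho$ be the point mass at $\alpha$. Fix $t>0$ and $0<c<t^2/(4\phi(\alpha))$, and take $\delta=e^{-cn}$. For large $n$, validity gives $\mathbb P(L-\widehat L\ge t)\le e^{-cn}$.

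By Cramér's theorem (Dembo and Zeitouni, 1998, Corollary 2.2.19), this probability decays with exact exponent $\sup_{\lambda\ge0}\{\lambda t-\Lambda_\alpha(\lambda)\}$. The exponent is therefore at least $t^2/(4\phi(\alpha))$ for every $t>0$. Convex duality gives the claim. ∎

**Takeaway.** $\Gamma^2$ is the supremum of $\Lambda_\alpha(\lambda)/(\lambda^2C(\alpha))$ over laws, responses and $\lambda>0$. Letting $\lambda\downarrow0$ gives
$$\Gamma^2\ge\frac{\operatorname{Var}\ell(\alpha,w)}{2C(\alpha)}. \tag{2}$$
Gaussian laws have $\operatorname{Var}\ell=2C$, so for them $\Gamma=1$.

## 3 Certificates under Gaussian moments

Let $\mathcal M_k$ consist of the laws whose moments of total degree at most $k$ agree with those of some centered Gaussian law. Put
$$r=\lfloor k/4\rfloor,\qquad h=\log\binom{d/2+r}{r}=\sum_{i=1}^r\log\Big(1+\frac d{2i}\Big),$$
so that
$$r\log\Big(1+\frac d{2r}\Big)\le h\le r+r\log\Big(1+\frac d{2r}\Big). \tag{3}$$

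### 3.1 The optimal factor

**Theorem 3** (Price of $k$ moments). *There is a universal $c$ such that, for every plant, horizon and $k\ge4$,*
$$\max\Big\{1,\frac d{4h}\Big\}\le\Gamma(\mathcal M_k)^2\le c\Big(1+\frac dh\Big).$$
*Moreover, $\Gamma(\mathcal M_k)^2=(1+o(1))\,d/(4h)$ as $d/k\to\infty$.*

*Proof.* We prove the lower bound here and the upper bounds in Appendix A.1. Since $\mathcal M_k$ contains the centered Gaussian laws, $\Gamma\ge1$. For the other term, we hide an atom at the origin.

Let $\chi\sim\chi_d^2$. Its orthonormal polynomials $p_i$ are rescaled Laguerre polynomials, with $p_i(0)^2=\binom{d/2+i-1}{i}$ (Szegő, 1975, Section 5.1). Hence $\sum_{i=0}^rp_i(0)^2=e^h$. By Cauchy–Schwarz, every polynomial $q$ of degree at most $r$ satisfies
$$q(0)^2\le e^h\,\mathbb Eq(\chi)^2 .$$

Fix $0<\tau<e^{-h}$, and define $\mathcal L(f)=\mathbb Ef(\chi)-\tau f(0)$. For nonzero $q$ of degree at most $r$, both $\mathcal L(q^2)$ and $\mathcal L(xq^2)$ are positive. Gaussian quadrature therefore represents $\mathcal L$, up to degree $2r+1$, by $r+1$ nodes with positive weights. The nodes are the eigenvalues of the form $\mathcal L(xq^2)$ relative to $\mathcal L(q^2)$ (Golub and Welsch, 1969), so they are positive. Adding mass $\tau$ at zero gives a variable $\zeta\ge0$ whose first $2r+1$ moments are those of $\chi$.

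Let $z=\sqrt\zeta\,\omega$, with $\omega$ independent and uniform on the unit sphere. The odd moments of $z$ vanish, and its even moments are standard Gaussian up to degree $4r+2$. Thus $z$ matches all moments up to degree $4r+3\ge k$.

Fix any response $M=M(\alpha)$ and set $w=(M^\top M)^{-1/2}z$. Then $\ell=\zeta$ and $L=C=d$. The atom gives $\Lambda_\alpha(\lambda)\ge\lambda d+\log\tau$. At $\lambda=2\log(1/\tau)/d$ we obtain
$$\frac{\Lambda_\alpha(\lambda)}{\lambda^2C}\ge\frac d{4\log(1/\tau)}.$$
Apply Lemma 2 and let $\tau\uparrow e^{-h}$. ∎

By (3), the factor stays bounded if and only if $k/d$ stays bounded away from zero. For fixed $k$,
$$\Gamma(\mathcal M_k)^2\sim\frac{d}{4\lfloor k/4\rfloor\log d},$$
so the leading constant improves only at every fourth moment.

**Remark 4** (Light tails do not help). Take $\tau=e^{-h}/2$, which leaves the asymptotics unchanged. Then $\mathcal L(q^2)\ge\frac12\mathbb Eq(\chi)^2$. Gershgorin's theorem for the Laguerre recurrence gives $\mathbb E\chi q(\chi)^2\le(2d+8r)\mathbb Eq(\chi)^2$. Hence $\|z\|^2\le4(d+k)$, and rotation invariance gives $\mathbb Ee^{a^\top z}\le e^{4\|a\|^2}$ when $k\le d$. The whitened disturbance is bounded and sub-Gaussian with a universal constant.

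### 3.2 Failure at ordinary confidence

The lower bound above uses exponentially small $\delta$. We now obtain the same order at fixed $\delta$, with the KL term in the role of $\log(1/\delta)$.

**Theorem 5** (A certificate below the optimal cost). *Let $(A,B)$ be stabilizable with $B\ne0$. There are $c_1,c_2,T_0>0$, depending only on $A,B,Q,R,P$, with the following property. Let $T\ge T_0$, $k\ge8$, $2\le n\le T^2$ and $N=\binom{d+k}{k}$. There are a finitely supported law with the moments of $\mathcal N(0,I)$ up to order $k$, and a finitely supported prior, such that with probability at least $0.99$ some point-mass posterior $\rho$ satisfies*
$$\mathcal B_\gamma(\rho)\le L^\star-\frac{c_1T^2}{n+T}+c_2\gamma\sqrt{T\Big(\log N+\frac{\log(n/\delta)}n\Big)}$$
*for all $\gamma>0$ and $\delta\in(0,1)$.*

*Proof.* Constants in $\lesssim$ and $\asymp$ depend only on the plant and weights.

*Step 1: the law.* A product Gauss–Hermite rule matches the Gaussian moments up to order $k$. There are $N-1$ nonconstant monomials of degree at most $k$. By Carathéodory's theorem, a law $\mathcal D$ on at most $N$ of the nodes matches them too, as in Tchakaloff (1957). The samples are independent, so every polynomial of degree at most $8$ in the whole sample has its Gaussian expectation.

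*Step 2: uniform bounds.* Stabilizability and positive definiteness give $\underline pI\preceq P_t\preceq\bar pI$ uniformly in $t$ and $T$, with $Q\succeq\underline pI$. Along an unforced closed-loop trajectory, $x_t^\top P_tx_t$ dominates the stage cost and contracts by the factor $1-\underline p/\bar p$ at each step. The blocks of $M_0$ therefore decay geometrically, and $\|M_0\|\lesssim1$. Also $\|D\|^2=\max_t\|H_t\|\lesssim1$, so $\|F\|\lesssim1$ and $L^\star\lesssim T$.

Let $t_0=\lceil T/2\rceil$, and let $w'=(x_0,\bar w_0,\dots,\bar w_{t_0-1})\in\mathbb R^a$, so $a\asymp T$. Obtain $\widetilde F$ from $F$ by zeroing the block rows with $t<t_0$. Then $\widetilde Fw$ involves no coordinate of $w'$. The matrix $\Xi=\widetilde F\widetilde F^\top$ satisfies $\|\Xi\|\lesssim1$. The blocks $-B^\top P_{t+1}$ give $\operatorname{tr}\Xi\asymp T$.

*Step 3: the controller.* Let $X$ and $Y$ have rows $(w_i')^\top$ and $(\widetilde Fw_i)^\top$, for $i=1,\dots,n$. Define a response $\widehat\alpha$ by
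$$v=\eta Zw',\qquad Z=\frac1nY^\top X,\qquad \eta=\frac{\theta n}{n+T},$$
where $\theta\in(0,1)$ is chosen below. It is causal because $v_t=0$ for $t<t_0$. This is a correlation memory (Kohonen, 1972): the first half of a training trajectory recalls the feedforward suited to its second half.

Write $\widehat L_0$ for the empirical cost of $M_0$. By (1),
$$\widehat L(\widehat\alpha)\le\widehat L_0-2\eta\|Z\|_F^2+\|H\|\,\eta^2\,\frac{\|ZX^\top\|_F^2}{n}. \tag{4}$$
The inequality $(M_0+E)^\top(M_0+E)\preceq2M_0^\top M_0+2E^\top E$ also gives
$$\sqrt{C(\widehat\alpha)}\lesssim\sqrt T+\eta^2\|ZZ^\top\|_F. \tag{5}$$

*Step 4: moments.* All expectations in this step have degree at most $8$, so we may compute them for Gaussian data. Then $X$ is standard Gaussian, and $Y$ is independent of $X$ with i.i.d. $\mathcal N(0,\Xi)$ rows. For a fixed symmetric matrix $G$,
$$\mathbb E\,Y^\top GY=(\operatorname{tr}G)\,\Xi,\qquad \operatorname{Var}\operatorname{tr}(Y^\top GY)=2\|G\|_F^2\|\Xi\|_F^2,$$
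$$\mathbb E\|Y^\top GY\|_F^2=(\operatorname{tr}G)^2\|\Xi\|_F^2+\|G\|_F^2\big(\|\Xi\|_F^2+(\operatorname{tr}\Xi)^2\big).$$
For $G=XX^\top$ we have $\operatorname{tr}G\sim\chi^2_{na}$ and $\mathbb E\|G\|_F^2=na(n+a+1)$. Also $ZZ^\top=n^{-2}Y^\top GY$ and $\|ZX^\top\|_F^2=n^{-2}\operatorname{tr}(Y^\top G^2Y)$. Conditioning on $X$ yields
$$\mathbb E\|Z\|_F^2\asymp\frac{T^2}n,\qquad \operatorname{Var}\|Z\|_F^2\lesssim\frac{T^2(n+T)}{n^3},$$
$$\mathbb E\frac{\|ZX^\top\|_F^2}n\lesssim\frac{T^2(n+T)}{n^2},\qquad \mathbb E\|ZZ^\top\|_F^2\lesssim\frac{T^3(n+T)}{n^3}.$$
Finally, $\widehat L_0$ has mean $L^\star$ and variance $2\|M_0^\top M_0\|_F^2/n\lesssim T/n$.

*Step 5: conclusion.* The relative variance of $\|Z\|_F^2$ is $O(1/T)$. Apply Chebyshev's inequality to $\|Z\|_F^2$ and $\widehat L_0$, and Markov's inequality to the other two quantities. For large $T$, with probability at least $0.99$, (4) and (5) give
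$$\widehat L(\widehat\alpha)\le L^\star+c'\sqrt{T/n}-(c''\theta-c'\theta^2)\frac{T^2}{n+T},\qquad C(\widehat\alpha)\lesssim T+\frac{nT^3}{(n+T)^3}\lesssim T,$$
with $c',c''>0$ independent of $\theta$. Fix $\theta<c''/(2c')$. For $n\le T^2$, the ratio of $T^2/(n+T)$ to $\sqrt{T/n}$ is at least $\sqrt T/2$. The term $c'\sqrt{T/n}$ is thus absorbed when $T$ is large.

There are at most $N^n$ possible samples. Let $\pi$ be uniform on the responses that they produce. This prior does not depend on the observed sample, and the point mass at $\widehat\alpha$ has KL divergence at most $n\log N$. Substituting into $\mathcal B_\gamma$ proves the claim. ∎

Fix $\delta$ and let $n\le T$. If $\gamma$ is at most a small multiple of $\sqrt{T/\log N}$, the theorem gives $\inf_\rho\mathcal B_\gamma(\rho)\le(1-c)L^\star$ for some $c>0$. Every response has true cost at least $L^\star$, so minimizing the certificate produces a false guarantee. For $8\le k\le d$ we have $\log N\asymp h$, which matches Theorem 3.

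Mean-response deployment does not help, since its curvature-mismatch term vanishes for a point mass. Point masses are also inessential: replacing them by sufficiently narrow Gaussians preserves the KL bound and the failure. The prior does depend on the atoms of $\mathcal D$, and we make no such claim for a single Gaussian prior.

## 4 Log-concave certificates

A law is log-concave if it has a log-concave density on its affine hull. This property is preserved by products, affine maps, and reweighting by $e^{-f}$ with $f$ convex. This section relies on the following result, which Section 3 does not use.

**Theorem 6** (Letwin, 2026, Theorem 1.2). *If $z$ is log-concave with mean zero and covariance $I$, then $\operatorname{Var}(z^\top Ez)\le8\operatorname{tr}(E^2)$ for every symmetric $E$.*

### 4.1 A determinant bound

Theorem 3 shows that a variance bound for one law cannot give a horizon-free certificate. A variance bound for all of its Gaussian tilts can.

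**Lemma 7** (Matrix flow). *Let $\Omega$ be a random positive semidefinite matrix with finite mean. For $U\succ0$, let $\mathbb E_U$ and $\operatorname{Var}_U$ refer to its law reweighted by $e^{-\operatorname{tr}(U\Omega)}$, and put $W(U)=\mathbb E_U\Omega$. Suppose that, for some $\kappa>0$ and all $U,\Delta\succ0$,*
$$\operatorname{Var}_U\operatorname{tr}(\Delta\Omega)\le\kappa\operatorname{tr}\big(\Delta W(U)\Delta W(U)\big).$$
*Then every $U_\star\succ0$ satisfies*
$$\mathbb E\,e^{-\operatorname{tr}(U_\star\Omega)}\le\det(I+\kappa U_\star\mathbb E\Omega)^{-1/\kappa}.$$

*Proof.* Fix $\epsilon>0$ with $\epsilon I\prec U_\star$. Write $V=U_\star-U$, and solve
$$\dot U=\Delta:=\big(V^{-1}+\kappa W(U)\big)^{-1},\qquad U(0)=\epsilon I.$$
The right side is smooth on $\{0\prec U\prec U_\star\}$. Since $0\prec\Delta\preceq V$, the matrix $U(t)$ increases and $V(t)\succeq e^{-t}V(0)$. The solution therefore exists for all $t\ge0$. Both $W$ and $V$ are bounded along it, so $\Delta\succeq cV$ for some $c>0$, and $V(t)\to0$.

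Define
$$\Phi(t)=-\log\mathbb E\,e^{-\operatorname{tr}(U\Omega)}+\frac1\kappa\log\det(I+\kappa VW).$$
We have $(I+\kappa VW)^{-1}V=\Delta$ and $(I+\kappa VW)^{-1}=I-\kappa\Delta W$. Differentiating the tilted mean gives $\operatorname{tr}(\Delta\dot W)=-\operatorname{Var}_U\operatorname{tr}(\Delta\Omega)$. Hence
$$\begin{aligned}\dot\Phi&=\operatorname{tr}(\Delta W)-\operatorname{tr}\big((I-\kappa\Delta W)\Delta W\big)+\operatorname{tr}(\Delta\dot W)\\&=\kappa\operatorname{tr}(\Delta W\Delta W)-\operatorname{Var}_U\operatorname{tr}(\Delta\Omega)\ \ge\ 0.\end{aligned}$$
Thus $-\log\mathbb Ee^{-\operatorname{tr}(U_\star\Omega)}=\Phi(\infty)\ge\Phi(0)$. Let $\epsilon\downarrow0$. ∎

Tilting moves the mean of an asymmetric law, whereas Theorem 6 requires centering. We restore centering by using many exchangeable copies.

**Theorem 8** (Log-concave transform). *Let $y$ be log-concave, with arbitrary mean and covariance $\Sigma$. For all $\lambda\ge0$,*
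$$\mathbb E\,e^{-\lambda\|y\|^2}\le\det(I+8\lambda\Sigma)^{-1/8}.$$

*Proof.* Projecting onto the range of $\Sigma$ cannot increase $\|y\|$, so assume $\Sigma\succ0$. Take independent copies $y_1,\dots,y_q$ with average $\bar y$, and set
$$\Omega=\sum_{i=1}^q(y_i-\bar y)(y_i-\bar y)^\top .$$
Let the columns of $O\in\mathbb R^{q\times(q-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. With $z_j=\sum_iO_{ij}y_i$, we have $\Omega=\sum_jz_jz_j^\top$.

The function $\operatorname{tr}(U\Omega)$ is convex in $(y_1,\dots,y_q)$ and invariant under permutations. Under each tilt, the $y_i$ are therefore jointly log-concave and exchangeable. In particular they share a mean, and $\mathbb E_Uy_iy_{i'}^\top=\mathbf 1_{i=i'}S_1+S_2$ for some matrices $S_1,S_2$. Since $O^\top\mathbf 1=0$, the stacked vector $(z_1,\dots,z_{q-1})$ is centered and log-concave, with covariance $I_{q-1}\otimes S_1$. Thus $W(U)=(q-1)S_1$. After whitening, Theorem 6 gives
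$$\operatorname{Var}_U\operatorname{tr}(\Delta\Omega)\le8(q-1)\operatorname{tr}(\Delta S_1\Delta S_1)=\frac8{q-1}\operatorname{tr}(\Delta W\Delta W).$$

Apply Lemma 7 with $\kappa=8/(q-1)$, $U_\star=\lambda I$ and $\mathbb E\Omega=(q-1)\Sigma$. Since $\operatorname{tr}\Omega\le\sum_i\|y_i\|^2$,
$$\big(\mathbb E\,e^{-\lambda\|y\|^2}\big)^q\le\mathbb E\,e^{-\lambda\operatorname{tr}\Omega}\le\det(I+8\lambda\Sigma)^{-(q-1)/8}.$$
Take $q$-th roots and let $q\to\infty$. ∎

Let $\Lambda^{\rm G}_\alpha(\lambda)=\lambda\operatorname{tr}\Sigma_y-\frac12\log\det(I+2\lambda\Sigma_y)$ be the exact Gaussian transform of Herceg (2026, Proposition 5).

**Corollary 9** (Exact price of log-concavity). *For every centered log-concave disturbance and every linear response,*
$$\Lambda_\alpha(\lambda)\le\tfrac14\Lambda^{\rm G}_\alpha(4\lambda)\le4\lambda^2C(\alpha).$$
*For every plant and horizon, the class of these laws has $\Gamma=2$.*

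*Proof.* The first inequality is Theorem 8 for $y=M(\alpha)w$. The second follows by applying $x-\log(1+x)\le x^2/2$ to each eigenvalue. Lemma 2 then gives $\Gamma\le2$.

Conversely, fix $\alpha$. In an orthonormal eigenbasis of $M(\alpha)^\top M(\alpha)$, give $w$ independent centered standard exponential coordinates. Their squares have variance $8$, so $\operatorname{Var}\ell=8C(\alpha)$. Now (2) gives $\Gamma\ge2$. ∎

By Theorem 1, even the exact Gaussian certificate holds for these laws once $\varepsilon_\rho$ is replaced by $4\varepsilon_\rho$. In this sense, four log-concave trajectories are worth at least one Gaussian trajectory.

The mean-response and covariance-inflation arguments of Herceg (2026, Propositions 7 and 8) are deterministic given the randomized certificate and the covariance event. They therefore carry over with the complexity term doubled, provided the covariance radius is valid for the law at hand.

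The factor $2$ is also needed at fixed confidence. The proof is in Appendix A.2.

**Proposition 10** (Sharpness at ordinary confidence). *Fix a plant, $\gamma<2$ and $\delta\in(0,1)$. Let $w$ have independent centered standard exponential coordinates. There are a sample size $n$ and a prior for each horizon such that, with probability tending to one as $T\to\infty$, some posterior has $\mathbb E_\rho L>\mathcal B_\gamma(\rho)$.*

### 4.2 Offsets

We now allow nonzero means and affine responses. Let $\mu_y=M(\alpha)\mathbb Ew+m(\alpha)$. For Gaussian laws, the coefficient $\|\Sigma_y\|_F^2+2\mu_y^\top\Sigma_y\mu_y$ is valid (Herceg, 2026, Corollary 6).

**Proposition 11** (A cubic offset term). *No constant multiple of that coefficient is valid for all log-concave laws. A universal multiple of*
$$\|\Sigma_y\|_F^2+\|\mu_y\|^2\sqrt{\mu_y^\top\Sigma_y\mu_y}$$
*is valid for all of them, and its cubic growth in $\mu_y$ cannot be reduced.*

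*Proof.* Fix a linear response $M$ and a vector $e$ with $\|Me\|=1$. Let $w=(b+\xi)e$, where $b\ge3$ and $\xi$ is a centered Laplace variable of variance one. Then
$$\mathbb P(|b+\xi|\le1)\ge\sqrt2\,e^{-\sqrt2(b+1)}\ge e^{-2b}.$$
On this event $L-\ell\ge b^2$, so $\Lambda_\alpha(4/b)\ge2b$. By Lemma 2, every valid coefficient is at least $b^3/8$. The Gaussian coefficient equals $1+2b^2$, and the proposed one equals $1+b^3$.

For the upper bound, put $s^2=\mu_y^\top\Sigma_y\mu_y$ and $z=M(\alpha)(w-\mathbb Ew)$. Then
$$L-\ell=(\operatorname{tr}\Sigma_y-\|z\|^2)-2\mu_y^\top z.$$
Centered log-concave scalars are sub-exponential on the scale of their standard deviation. Hence there are universal $c_0,c>0$ with $\log\mathbb Ee^{-4\lambda\mu_y^\top z}\le c\lambda^2s^2$ whenever $\lambda s\le c_0$. In that range, Cauchy–Schwarz and Theorem 8 give
$$\Lambda_\alpha(\lambda)\le\lambda^2\big(8\|\Sigma_y\|_F^2+cs^2/2\big).$$
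Moreover, $s^2\le\|\mu_y\|^2s+\|\Sigma_y\|_F^2$. Indeed, if $s>\|\mu_y\|^2$, then $s^2\le\|\mu_y\|^2\|\Sigma_y\|$ forces $s\le\|\Sigma_y\|$.

If $\lambda s>c_0$, apply Theorem 8 to $\mu_y+z$ to get
$$\Lambda_\alpha(\lambda)\le\lambda\|\mu_y\|^2+4\lambda^2\|\Sigma_y\|_F^2\le\lambda^2\big(\|\mu_y\|^2s/c_0+4\|\Sigma_y\|_F^2\big).$$
Lemma 2 finishes the proof. ∎

## 5 Numerical illustration

The table evaluates Theorem 3 and Corollary 9 for a two-state plant, such as the double integrator of Herceg (2026). Entries are values of $\Gamma$, or lower bounds rounded down. No simulation is involved.

| Horizon $T$ | Gaussian | Log-concave | $4\le k\le7$ | $8\le k\le11$ |
|---|---|---|---|---|
| 10 | 1 | 2 | ≥ 1.48 | ≥ 1.12 |
| 100 | 1 | 2 | ≥ 3.30 | ≥ 2.42 |
| 1000 | 1 | 2 | ≥ 8.51 | ≥ 6.17 |

## 6 Conclusion

For zero-mean disturbances and linear responses, the Gaussian sensitivity certificate extends to all log-concave laws at exactly twice its complexity term. Matching Gaussian moments gives a horizon-free factor only if their number is proportional to the horizon. With a fixed number of moments and a suitable prior, certificate minimization can report a cost that no linear controller attains. We leave open the exact factor for symmetric log-concave laws, and the sample size beyond which a fixed number of moments suffices at fixed confidence.

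## A Extended Proofs

### A.1 Upper bounds in Theorem 3

Constants here are universal. Fix a law in $\mathcal M_k$ and a response with $C(\alpha)>0$. Diagonalizing $\Sigma_y$ gives
$$X:=\frac{L-\ell}{\sqrt{C(\alpha)}}=\sum_is_i(1-z_i^2),\qquad s_1\ge s_2\ge\dots>0,\quad\sum_is_i^2=1,$$
where $z$ has standard Gaussian moments up to order $k$. There are at most $d$ terms, so $X\le\sqrt d$. Also $\mathbb EX=0$ and $\mathbb EX^2=2$.

**Low moments.** Let $p\le2r$ be even. Dropping the $p$ largest squares gives
$$X\le\sqrt p+X',\qquad X'=\sum_{i>p}s_i(1-z_i^2),$$
and $s_i\le p^{-1/2}$ for $i>p$. The polynomial $(X')^p$ has degree $2p\le k$, so its expectation is the Gaussian one. Bernstein's inequality for independent squared Gaussians yields
$$\|X'\|_p\le c\big(\sqrt p+p\max_{i>p}s_i\big)\le2c\sqrt p .$$
Rounding odd orders up, we obtain $\|X_+\|_j\le c_1\sqrt j$ for $2\le j\le2r$.

**The exponential moment.** For all real $x$, we have $e^x\le1+x+x^2/2+\sum_{j\ge3}x_+^j/j!$. Also, for some $c_2$ depending only on $c_1$,
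$$1+\lambda^2+\sum_{j\ge3}\frac{(c_1\lambda\sqrt j)^j}{j!}\le e^{c_2\lambda^2}\qquad(\lambda\ge0). \tag{6}$$

Let $c_3$ be a large constant. If $d\le c_3r$, then $\|X_+\|_j\le\sqrt d\le\sqrt{c_3j}$ for $j>2r$. Inequality (6), with larger constants, then covers the whole series, and $\Gamma^2$ is bounded by a universal constant.

Suppose $d>c_3r$, and put $J=r\log\big(d/(2c_1^2r)\big)>0$. For $j>2r$,
$$\mathbb EX_+^j\le d^{(j-2r)/2}\,\mathbb EX_+^{2r}\le d^{j/2}e^{-J}.$$
With $b=\lambda\sqrt d$, this gives $\mathbb Ee^{\lambda X}\le e^{c_2\lambda^2}+b^2e^{b-J}$. For any $\theta\in(0,1)$, we have $b\le(1-\theta)J+b^2/(4(1-\theta)J)$. Therefore
$$\mathbb Ee^{\lambda X}\le\exp\Big(c_2\lambda^2+\frac{b^2}{4(1-\theta)J}\Big)\big(1+b^2e^{-\theta J}\big).$$
Lemma 2 now gives
$$\Gamma(\mathcal M_k)^2\le c_2+\frac d{4(1-\theta)J}+d\,e^{-\theta J}. \tag{7}$$

By (3), $J\ge h/2$ when $c_3$ is large. Taking $\theta=1/2$ in (7) proves $\Gamma^2\le c(1+d/h)$.

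If $d/k\to\infty$, then (3) gives $J/h\to1$, $J\to\infty$ and $d/h\to\infty$. For fixed $\theta$, the right side of (7) is then $(1+o(1))\,d/(4(1-\theta)h)$. Let $\theta\downarrow0$. ∎

### A.2 Proof of Proposition 10

For $t=0,\dots,T-1$, let $\xi_t$ be the first coordinate of block $t$ of $w$. It is known at time $t$. Choose $e_t$ with $e_t^\top H_te_t=1$. For $\mathcal J\subseteq\{0,\dots,T-1\}$ and a gain $g$, consider the response
$$v_t=g\,e_t\,\xi_t\,\mathbf 1_{t\in\mathcal J}.$$
By (1), as $g\to\infty$ the matrix $g^{-2}M^\top M$ converges to the projection onto the coordinates $(\xi_t)_{t\in\mathcal J}$. For fixed $T$ there are finitely many such responses. Both $L$ and $\mathcal B_\gamma$ are homogeneous of degree one in $M^\top M$. It therefore suffices to prove strict failure for the limiting losses $\sum_{t\in\mathcal J}\xi_t^2$, and then take $g$ large for each $T$. These losses have $L=C=|\mathcal J|$.

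Fix $z>0$. Let $\widehat{\mathcal J}$ consist of the times at which the sample mean of $\xi_t^2$ is at most $1-z\sqrt{8/n}$. The times are included independently, with a common probability $p_n$. By the central limit theorem, $p_n\to\mathbb P(\mathcal N(0,1)\le-z)$.

Let the prior include each time independently with probability $p_n$, and let $\rho$ be the point mass at $\widehat{\mathcal J}$. As $T\to\infty$, the law of large numbers gives $|\widehat{\mathcal J}|/T\to p_n$ and
$$\frac{\mathrm{KL}(\rho\|\pi)}{|\widehat{\mathcal J}|}\to\log\frac1{p_n}+\frac{1-p_n}{p_n}\log\frac1{1-p_n}\le\log\frac e{p_n}$$
in probability. Also $L-\widehat L\ge|\widehat{\mathcal J}|\,z\sqrt{8/n}$. The ratio of this gap to the complexity term of $\mathcal B_\gamma$ is therefore at least
$$\frac z\gamma\sqrt{\frac{2(n-1)}{n\log(e/p_n)}}-o_{\mathbb P}(1).$$
Letting $n\to\infty$ and then $z\to\infty$, the leading term tends to $2/\gamma>1$. Fix $z$ and $n$ for which it exceeds one. ∎
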